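# Fixed-Point Coderivative Criteria and Their Limits beyond Smooth Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yao, Meng, Li and Yang showed that a set-valued mapping is Lipschitz-like relative to a smooth manifold $X$ exactly when the coderivative of its restriction to $X$, evaluated at zero, equals the normal cone to $X$. We study how far this fixed-point criterion extends, for mappings with locally closed graphs between Euclidean spaces. At each point of an arbitrary closed set there is an alternative. Either the criterion holds unchanged, and the coderivative gives the modulus up to a constant factor, or some mapping that is not Lipschitz-like has the same graphical derivative, coderivative and directional coderivatives as a mapping constant on $X$. For semialgebraic sets, and more generally for definable sets, three geometric conditions decide the alternative. The criterion fails at the relative boundary points of closed convex sets and at the singular points of the variety of all real matrices of bounded rank. It holds on graphs of Lipschitz maps, on the symmetric matrices of bounded rank, and on the Sierpiński gasket away from its three corners.

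**Keywords:** relative Lipschitz-like property, coderivatives, Mordukhovich criterion, definable sets, low-rank matrices

**MSC Classification:** 49J53, 49J52, 14P10, 90C31

## 1 Introduction

The Mordukhovich criterion [15, Theorem 9.40] decides the Lipschitz-like (Aubin) property of a mapping from one normal cone to its graph. When the parameter is confined to a set $X$, one needs the property relative to $X$, and it is natural to ask whether one normal cone is still enough.

For closed convex $X$, Meng, Li, Yao and Yang [11] characterized the relative property by the projectional coderivative. Its definition contains an additional outer limit, which couples normals to the graph with the tangent cones to $X$ at nearby points. Other coderivatives relative to convex sets were introduced by Mordukhovich, Wu and Yang [12, 13] and by Thinh, Qin and Yao [17]. For closed $X$, Benko, Gfrerer and Outrata [1] gave sufficient conditions using directional coderivatives. Shi and Chao [16] obtain criteria on a class of nonconvex sets, and report a counterexample to the known criteria outside that class.

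On a smooth manifold the additional limit is unnecessary. Building on Daniilidis and Pang [2], Yao, Meng, Li and Yang [18] proved that $S$ is then Lipschitz-like relative to $X$ at $\bar x$ for $\bar u$ if and only if

$$D^*S|_X(\bar x\mid\bar u)(0)=N_X(\bar x). \tag{1.1}$$

Following their terminology, we call this a fixed-point criterion, since it uses the ordinary coderivative at the reference point only. In [18], (1.1) is one of several equivalent conditions. Those based on projection reject every Lipschitz-like mapping when $X$ is not Clarke regular at $\bar x$. Condition (1.1), however, is necessary on every closed set.

We have two aims. The first is to show that (1.1) is the best possible criterion of its kind. If it fails to be sufficient at a point of a closed set, then no test using the graphical derivative, the coderivative and all directional coderivatives of $S|_X$ can work there (Theorem 4.3).

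The second is to identify the sets on which (1.1) is sufficient. For definable sets there are exactly three obstructions (Theorem 5.3): failure of local quasiconvexity, a half-space of a certain kind inside $N_X(\bar x)$, and branches of $X$ whose normals nearly lie in $N_X(\bar x)$. Neither smoothness nor Clarke regularity is needed. To our knowledge, both theorems are new.

Section 2 fixes notation, and Section 3 proves estimates valid on all closed sets. Section 4 contains the general alternative and Section 5 the classification of definable sets. Section 6 treats Lipschitz manifolds, low-rank matrices and the Sierpiński gasket.

## 2 Preliminaries

We follow the notation of [15]. The closed unit ball is $\mathbb B$, and $B_\rho(x)$ is the open ball of radius $\rho$ about $x$. The distance to a set $C$ is $d(x,C)$, with $d(x,\emptyset)=\infty$. The tangent, regular normal and limiting normal cones are $T_C$, $\widehat N_C$ and $N_C$.

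The directional normal cone $N_C(x;w)$ of [5] consists of the limits of vectors $v_j\in\widehat N_C(x+s_jw_j)$ with $s_j\downarrow0$ and $w_j\to w$. In particular, $N_C(x;0)=N_C(x)$.

We use three standard facts. In the first two, $C$ is locally closed at $x\in C$.

* **(F1)** For each $\varepsilon>0$, we have $d(v,N_C(x))\le\varepsilon\|v\|$ for all $x'\in C$ near $x$ and all $v\in N_C(x')$. This follows from outer semicontinuity [15, Proposition 6.6].
* **(F2)** If $\psi$ is finite and convex, and $\langle v,x'-x\rangle\le\psi(x')-\psi(x)+o(\|x'-x\|)$ for $x'\in C$, then $v\in\partial\psi(x)+N_C(x)$ [15, Corollary 10.9].
* **(F3)** A vector $v$ is a regular subgradient of $f$ at $x$ exactly when $(v,-1)\in\widehat N_{\operatorname{epi}f}(x,f(x))$. A finite lower semicontinuous (lsc) function on an open ball, whose regular subgradients all have norm at most $\kappa$, is $\kappa$-Lipschitz [15, Theorems 8.9, 9.2, 9.13].

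Throughout, $X\subset\mathbb R^n$ is closed, $\bar x\in X$, and

$$K:=N_X(\bar x),\qquad X_\rho:=X\cap B_\rho(\bar x).$$

The cone $K$ is closed but need not be convex.

### 2.1 Set-valued mappings and their first-order data

A pair $(S,\bar u)$ is *admissible* if $S:\mathbb R^n\rightrightarrows\mathbb R^m$ for some $m$, $\bar u\in S(\bar x)$, and $\operatorname{gph}S$ is locally closed at $(\bar x,\bar u)$. We write $G=\operatorname{gph}S|_X=\operatorname{gph}S\cap(X\times\mathbb R^m)$. Thus $x^*\in D^*S|_X(\bar x\mid\bar u)(u^*)$ means $(x^*,-u^*)\in N_G(\bar x,\bar u)$.

**Definition 2.1.** An admissible pair is *Lipschitz-like* (relative to $X$ at $\bar x$) if there are $\kappa\ge0$ and neighborhoods $V$ of $\bar x$ and $W$ of $\bar u$ such that

$$S(x')\cap W\subset S(x)+\kappa\|x'-x\|\mathbb B\qquad\forall x,x'\in X\cap V.$$

The infimum of such $\kappa$ is $\operatorname{lip}_XS(\bar x\mid\bar u)$. It is $\infty$ if there is none.

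**Definition 2.2.** The *first-order data* of $(S,\bar u)$ are the cone $T_G(\bar x,\bar u)$ and the mapping $w\mapsto N_G((\bar x,\bar u);w)$.

These data encode the graphical derivative, the coderivative and all directional coderivatives of $S|_X$ at $(\bar x,\bar u)$.

### 2.2 The criterion on smooth manifolds

Put

$$\mu_XS(\bar x\mid\bar u):=\sup\{d(x^*,K): x^*\in D^*S|_X(\bar x\mid\bar u)(u^*),\ \|u^*\|\le1\}.$$

On a $C^1$ manifold, $d(x^*,K)=\|\operatorname{proj}_{T_X(\bar x)}x^*\|$. The result we extend can therefore be stated as follows.

**Theorem 2.1** ([18, Theorem 4.3]). *Let $X$ be a $C^1$ manifold around $\bar x$. An admissible pair is Lipschitz-like if and only if (1.1) holds, and $\operatorname{lip}_XS(\bar x\mid\bar u)=\mu_XS(\bar x\mid\bar u)$.*

**Definition 2.3.** The set $X$ is *testable* at $\bar x$ if, for every admissible pair, the Lipschitz-like property is equivalent to (1.1).

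## 3 Coderivatives of mappings restricted to a closed set

We first show that one half of Theorem 2.1 holds on every closed set. We then pass from mappings to scalar functions.

**Lemma 3.1.** *Let $(x,u)\in G$, and suppose that $d(u,S(x'))\le\kappa\|x'-x\|$ for all $x'\in X$ near $x$. Then $d(x^*,N_X(x))\le\kappa\|u^*\|$ whenever $(x^*,-u^*)\in\widehat N_G(x,u)$.*

*Proof.* Choose $u'\in S(x')$ with $\|u'-u\|\le\kappa\|x'-x\|+\|x'-x\|^2$. The definition of a regular normal gives

$$\langle x^*,x'-x\rangle\le\kappa\|u^*\|\,\|x'-x\|+o(\|x'-x\|),\qquad x'\in X.$$

Now apply (F2). ∎

**Proposition 3.2.** *Every Lipschitz-like pair satisfies (1.1), and $\mu_XS(\bar x\mid\bar u)\le\operatorname{lip}_XS(\bar x\mid\bar u)$.*

*Proof.* Let $\kappa$ be as in Definition 2.1. Lemma 3.1 applies at all points of $G$ near $(\bar x,\bar u)$. In the limit, $d(x^*,K)\le\kappa\|u^*\|$ for all $(x^*,-u^*)\in N_G(\bar x,\bar u)$. This proves the inequality and the inclusion $\subset$ in (1.1).

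Conversely, let $v=\lim v_j$ with $v_j\in\widehat N_X(x_j)$ and $x_j\to\bar x$. There are $u_j\in S(x_j)$ with $u_j\to\bar u$, and $(v_j,0)\in\widehat N_G(x_j,u_j)$. Hence $(v,0)\in N_G(\bar x,\bar u)$. ∎

If $X$ is not Clarke regular at $\bar x$, some $v\in K$ has positive inner product with a tangent vector, and so has a nonzero projection on $T_X(\bar x)$. By Proposition 3.2, the projectional condition $D_X^*S(\bar x\mid\bar u)(0)=\{0\}$ of [11, 18] then fails for every Lipschitz-like pair.

**Lemma 3.3.** *Let $(S,\bar u)$ be admissible with $D^*S|_X(\bar x\mid\bar u)(0)\subset K$, and let $\varepsilon>0$. There is $C>0$ such that*

$$d(x^*,K)\le\varepsilon\|x^*\|+C\|u^*\|\qquad\forall(x^*,-u^*)\in N_G(x,u) \tag{3.1}$$

*for all $(x,u)\in G$ near $(\bar x,\bar u)$. If $\mu:=\mu_XS(\bar x\mid\bar u)$ is finite, any $C>\mu$ will do.*

*Proof.* If no $C$ works, take unit normals violating (3.1) with $C=j$ at points tending to $(\bar x,\bar u)$. A cluster point has the form $(x^*,0)\in N_G(\bar x,\bar u)$ with $d(x^*,K)\ge\varepsilon$, contrary to the hypothesis.

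For fixed $C>\mu$, the same procedure gives a unit normal with $\mu\|u^*\|\ge d(x^*,K)\ge\varepsilon\|x^*\|+C\|u^*\|$. This is impossible. ∎

**Definition 3.1.** Let $U\subset\mathbb R^n$ be open. A function $f:X\cap U\to\mathbb R$ is *$(\varepsilon,C)$-controlled on $U$* if it is lsc and

$$d(x^*,K)\le\varepsilon\|x^*\|+C\tau$$

for every regular normal $(x^*,-\tau)$ to $\operatorname{epi}f=\{(x,t):x\in X\cap U,\ t\ge f(x)\}$.

The inequality passes to limiting normals. It is enough to check it at the points $(x,f(x))$, because upward translations map the epigraph into itself. If $f$ is $(\varepsilon,C)$-controlled and $\alpha>0$, then $\alpha f$ is $(\varepsilon,\alpha C)$-controlled.

The next lemma uses Rockafellar's device [14] of studying $S$ through the functions $d(z,S(\cdot))$.

**Lemma 3.4.** *Let $0<\varepsilon\le1$, and let $U\subset\mathbb R^n$ and $W\subset\mathbb R^m$ be open. Suppose that $G\cap(U\times W)$ is closed in $U\times W$, that (3.1) holds at its points, and that*

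$$d(v,K)\le\varepsilon\|v\|\qquad\forall x\in X\cap U,\ v\in N_X(x). \tag{3.2}$$

*Let $h>0$, $z+h\mathbb B\subset W$, $\beta\ge0$ and $p\in\mathbb R^n$. Then*

$$f(x)=\min\{h,\ d(z,S(x))+\beta\|x-p\|\}$$

*is $(\varepsilon,C+2\beta)$-controlled on $U$.*

*Proof.* By compactness of $z+h\mathbb B$, the function $f$ is lsc, and the distance is attained when it is less than $h$. Let $(x^*,-\tau)\in\widehat N_{\operatorname{epi}f}(x,f(x))$.

If $f(x)=h$, then $x^*\in\widehat N_X(x)$, since $(X\cap U)\times\{h\}\subset\operatorname{epi}f$. So (3.2) applies.

If $f(x)<h$, let $u\in S(x)$ be nearest to $z$, and put $\psi(x',u')=\|u'-z\|+\beta\|x'-p\|$. The Lipschitz map $(x',u')\mapsto(x',\psi(x',u'))$ sends $G\cap(U\times W)$ into $\operatorname{epi}f$ and sends $(x,u)$ to $(x,f(x))$. Hence, on $G$,

$$\langle x^*,x'-x\rangle\le\tau\psi(x',u')-\tau\psi(x,u)+o(\|(x'-x,u'-u)\|).$$

By (F2), $(x^*-\tau a,-\tau b)\in N_G(x,u)$ for some $a,b$ with $\|a\|\le\beta$ and $\|b\|\le1$. Therefore $d(x^*,K)\le\tau\beta+\varepsilon(\|x^*\|+\tau\beta)+C\tau$. ∎

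If $g$ is $(\varepsilon,C)$-controlled on $U$, then (3.2) holds automatically, because $\widehat N_X(x)\times\{0\}$ consists of regular normals to $\operatorname{epi}g$. Lemma 3.4 therefore applies to $S(x)=[g(x),\infty)$, for which $d(z,S(x))=(g(x)-z)_+$.

## 4 Lipschitz-like property relative to a closed set

For $0<\varepsilon\le1$, consider the following property.

> **P($\varepsilon$).** For every sufficiently small $\rho>0$ there are $\delta\in(0,\rho)$ and $c>0$ such that every $(\varepsilon,1)$-controlled function on $B_\rho(\bar x)$ is $c$-Lipschitz on $X_\delta$.

We say that it holds *uniformly* if $c$ can be chosen independently of $\rho$.

**Lemma 4.1 (Sufficiency).** *If P($\varepsilon$) holds, then $X$ is testable at $\bar x$. If it holds uniformly with constant $c$, then $\operatorname{lip}_XS(\bar x\mid\bar u)\le c\,\mu_XS(\bar x\mid\bar u)$ for every admissible pair.*

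*Proof.* Suppose that $D^*S|_X(\bar x\mid\bar u)(0)\subset K$, and take $C$ from Lemma 3.3. By that lemma and (F1), the hypotheses of Lemma 3.4 hold with $U=B_\rho(\bar x)$ and $W=B_\rho(\bar u)$ for small $\rho$. For every $z\in B_{\rho/2}(\bar u)$, the function

$$f_z=\min\{\rho/2,\ d(z,S(\cdot))\}$$

is thus $(\varepsilon,C)$-controlled. It is therefore $cC$-Lipschitz on $X_\delta$, with $c$ and $\delta$ independent of $z$.

Decrease $\delta$ so that $2\delta cC<\rho/2$. If $x,x'\in X_\delta$ and $z\in S(x')\cap B_{\rho/2}(\bar u)$, then $f_z(x')=0$, and so $d(z,S(x))\le cC\|x-x'\|$. Thus $\operatorname{lip}_XS(\bar x\mid\bar u)\le cC$. Together with Proposition 3.2, this proves testability.

If $\mu_XS(\bar x\mid\bar u)$ is finite, then $D^*S|_X(\bar x\mid\bar u)(0)\subset K$ by homogeneity. Letting $C$ decrease to $\mu_XS(\bar x\mid\bar u)$ gives the second assertion. ∎

The counterexample is obtained by attaching small copies of badly behaved controlled functions to the graph of a constant mapping.

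**Lemma 4.2 (Indistinguishable mappings).** *Suppose that P($\varepsilon$) holds uniformly for no $\varepsilon\in(0,1]$. Let $W=\{0\}\cup\{\pm1/j:j\ge1\}$ and $S_0(x)\equiv W$. There is $S:\mathbb R^n\rightrightarrows\mathbb R$ with closed graph such that $(S,0)$ is admissible, is not Lipschitz-like, and has the same first-order data as $(S_0,0)$.*

*Proof.* Fix an integer $k\ge1$. By hypothesis there is $\rho_k>0$ with the following property. For every $\delta\in(0,\rho_k)$ there are a $(1/k,1)$-controlled function $f$ on $B_{\rho_k}(\bar x)$ and points $p_k,q_k\in X_\delta$ with

$$f(q_k)-f(p_k)>k^2\|q_k-p_k\|.$$

Choose $\delta$ so that $\eta_k:=3k^2\delta<\min\{\rho_k,1/(20k^2)\}$. Put $h_k=k\|q_k-p_k\|$ and

$$g_k(x)=\min\Big\{h_k,\ \tfrac1k\big[(f(x)-f(p_k))_++\|x-p_k\|\big]\Big\}.$$

By Lemma 3.4, $g_k$ is $(1/k,3/k)$-controlled on $B_{\rho_k}(\bar x)$. Moreover $g_k(p_k)=0$, $g_k(q_k)=h_k<\eta_k$, and $g_k=h_k$ outside $B_{\eta_k}(\bar x)$. Extend $g_k$ to $X$ by the value $h_k$.

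Let $S$ have the closed graph $G=(X\times W)\cup\bigcup_kE_k$, where

$$E_k=\Big\{(x,t):x\in X,\ \tfrac1{2k}-h_k+g_k(x)\le t\le\tfrac1{2k}\Big\}.$$

The number $h_k$ is less than half the gap between $1/(2k)$ and $1/(2k+1)$. Thus $u_k:=1/(2k)-h_k$ lies in $S(p_k)$ and satisfies

$$d(u_k,S(q_k))=h_k=k\|q_k-p_k\|.$$

Since $p_k,q_k\to\bar x$ and $u_k\to0$, the pair $(S,0)$ is not Lipschitz-like.

Let $(x^*,-\tau)\in\widehat N_G(x,t)$. If $t\in W$, then $x^*\in\widehat N_X(x)$. Otherwise $x\in B_{\eta_k}(\bar x)$ for some $k$, and near $(x,t)$ the set $G$ is a vertical translate of $\operatorname{epi}g_k$. In that case $d(x^*,K)\le(\|x^*\|+3\tau)/k$, and $k\to\infty$ as $t\to0$. Hence

$$N_G(\bar x,0)\subset K\times\mathbb R, \tag{4.1}$$

and the same inclusion holds for $G_0=X\times W$.

The sets $G$ and $G_0$ coincide outside the closed cusp $\{(x,t):\|x-\bar x\|\le t^2\}$. So they have the same tangent vectors $(\xi,\omega)$ with $\xi\ne0$, and the same normal cones in all directions with $\xi\neq0$.

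It remains to consider a direction $(0,\omega)$. Choose $t_j=\pm1/(2j+1)$ and $s_j\downarrow0$ with $t_j/s_j\to\omega$. The points $(\bar x,t_j)$ show that $(0,\omega)$ is tangent to both sets.

Given $v\in K$, choose $x_j\in X$ and $v_j\in\widehat N_X(x_j)$ with $v_j\to v$ and $\|x_j-\bar x\|\le s_j^2$. Near $(x_j,t_j)$ both sets equal $X\times\{t_j\}$, so $\{v_j\}\times\mathbb R$ consists of regular normals to both. In view of (4.1), both normal cones in the direction $(0,\omega)$ equal $K\times\mathbb R$. ∎

**Theorem 4.3 (Optimality of the fixed-point criterion).** *For a closed set $X\subset\mathbb R^n$ and $\bar x\in X$, the following are equivalent.*

* **(a)** *$X$ is testable at $\bar x$.*
* **(b)** *There is $c\in(0,\infty)$ such that every admissible pair satisfies*
$$\mu_XS(\bar x\mid\bar u)\le\operatorname{lip}_XS(\bar x\mid\bar u)\le c\,\mu_XS(\bar x\mid\bar u).$$
* **(c)** *Whether an admissible pair is Lipschitz-like depends only on its first-order data.*
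* **(d)** *P($\varepsilon$) holds uniformly for some $\varepsilon\in(0,1]$.*

*If they fail, then (c) already fails for two mappings into $\mathbb R$, one of them constant.*

*Proof.* By Lemma 4.1 and Proposition 3.2, (d) implies (a) and (b). Each of (a) and (b) implies (c), because the first-order data contain $N_G(\bar x,\bar u)$. Lemma 4.2 gives (c) ⇒ (d) and the last assertion. ∎

## 5 Lipschitz-like property relative to a definable set

We now express testability through the geometry of $X$. Let $X_{\rm sm}$ be the set of points around which $X$ is a $C^1$ manifold, of any dimension. Let $\mathcal L(x)$ be the family of subspaces $\lim_jN_X(x_j)$ with $x_j\in X_{\rm sm}$ and $x_j\to x$. Every $L\in\mathcal L(\bar x)$ lies in $K$.

**Definition 5.1.** Let $V$ be an open neighborhood of $x\in X$, and let $A$ be relatively open and closed in $X_{\rm sm}\cap V$. If $x$ lies in the closures of both $A$ and $(X_{\rm sm}\cap V)\setminus A$, we call $\operatorname{cl}A$ a *proper branch* of $X$ at $x$.

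Consider the following conditions.

* **(Q) Quasiconvexity.** There is $M$ such that any $p,q\in X$ near $\bar x$ are joined by a curve in $X$ of length at most $M\|p-q\|$.
* **(H) No half-space.** The cone $K$ contains no set $L+\mathbb R_+e$ with $L\in\mathcal L(\bar x)$ and $0\ne e\in L^\perp$.
* **(B) Visible branches.** There are $\varepsilon,\delta>0$ such that every proper branch $Y$ at a point $x\in X_\delta$ has a normal $v\in N_Y(x)$ with $d(v,K)>\varepsilon\|v\|$.
* **(U) Unique continuation.** There are $\varepsilon,\delta>0$ with the following property. If $Y\subset X$ is closed, $x\in Y\cap X_\delta$, and $d(v,K)\le\varepsilon\|v\|$ for all $v\in N_Y(x)$, then $Y$ is a neighborhood of $x$ in $X$.

Condition (Q) is also called normal embedding; see [10] for its role in variational analysis. The chain argument that yields it below is standard in analysis on metric spaces; compare [4].

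**Lemma 5.1 (Necessity).** *A closed set that is testable at $\bar x$ satisfies (Q) and (U). Condition (U) implies (H) and (B).*

*Proof.* By Theorem 4.3, P($\varepsilon$) holds for some $\varepsilon$. Fix a small $\rho$ for which (3.2) holds on $B_\rho(\bar x)$, and take the corresponding $\delta$ and $c$.

*Proof of (Q).* Let $p,q\in X_\delta$ and $\eta>0$. Let $\ell_\eta(x)$ be the infimum of the lengths of finite chains in $X$ from $p$ to $x$ with steps at most $\eta$. The function

$$f=\tfrac12\min\{\ell_\eta,\ 4c\delta+1\}$$

is locally $\frac12$-Lipschitz on $X$. By Lemma 3.1, its regular epigraphical normals satisfy $d(x^*,N_X(x))\le\tau/2$. By (3.2), $f$ is $(\varepsilon,1)$-controlled on $B_\rho(\bar x)$.

Hence $\ell_\eta(q)\le2c\|p-q\|$ for every $\eta$. Join the points of nearly optimal chains by segments and let $\eta\to0$. Since $X$ is closed, the Arzelà–Ascoli theorem gives a curve in $X$ from $p$ to $q$ of length at most $2c\|p-q\|$.

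*Proof of (U).* We use the constants $\varepsilon/2$ and $\delta$. Given $Y$ and $x$ as in (U), fact (F1) provides a ball $B_{2h}(x)\subset B_\delta(\bar x)$ in which all normals to $Y$ satisfy $d(v,K)\le\varepsilon\|v\|$. Define

$$f(x')=\begin{cases}\frac13\min\{h,\|x'-x\|\},&x'\in Y,\\ h/3,&x'\in X\setminus Y.\end{cases}$$

Apply Lemma 3.4 with $G=Y\times\{0\}$ and $C=\beta=1/3$. It shows that $f$ is $(\varepsilon,1)$-controlled on $B_{2h}(x)$. Since $f$ is constant outside $B_h(x)$, it is controlled on all of $B_\rho(\bar x)$. So $f$ is continuous at $x$, which forces $Y$ to be a neighborhood of $x$ in $X$.

*Consequences of (U).* A proper branch at $x$ is not a neighborhood of $x$, so (B) holds.

Suppose that (H) fails for $L=\lim L_j$, where $L_j=N_X(x_j)$, $x_j\in X_{\rm sm}$ and $x_j\to\bar x$. The projections $e_j$ of $e$ on $T_X(x_j)$ converge to $e$. For large $j$, the set

$$Y_j=\{x\in X:\langle e_j,x-x_j\rangle\le0\}$$

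is not a neighborhood of $x_j$ in $X$, and $N_{Y_j}(x_j)\subset L_j+\mathbb R_+e_j$ by [15, Theorem 6.42]. The unit vectors of these cones approach $L+\mathbb R_+e\subset K$ uniformly. This contradicts (U). ∎

For the converse, *definable* means definable in an o-minimal structure on the real field. Semialgebraic sets are the basic example. We use two published results.

* **(T1)** A closed definable set has a finite partition into definable $C^1$ manifolds, called strata, with the following properties [3]. If $\Sigma\ne\Sigma'$ and $\Sigma$ meets $\operatorname{cl}\Sigma'$, then $\Sigma\subset\operatorname{cl}\Sigma'$ and $\dim\Sigma<\dim\Sigma'$. Moreover, every limit of spaces $N_{\Sigma'}(x_j)$ with $x_j\to x\in\Sigma$ is contained in $N_\Sigma(x)$ (Whitney's condition (a)).
* **(T2)** A bounded definable set is a finite union of sets $C_i$ such that, for some $M_0$, any $p,q\in C_i$ are joined in $C_i$ by a curve of length at most $M_0\|p-q\|$ [8, 9].

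Only $X$ is assumed definable below. The mappings and the controlled functions are arbitrary.

**Lemma 5.2 (Sufficiency).** *A closed definable set satisfying (Q), (H) and (B) has property P($\varepsilon$) for some $\varepsilon\in(0,1]$.*

*Proof.* First, there are $\varepsilon\in(0,1]$ and $\rho_0>0$ such that, for all $x\in X_{\rho_0}$, $L\in\mathcal L(x)$ and $0\ne e\in L^\perp$,

$$d(e+w,K)>2\varepsilon\|e+w\|\quad\text{for some }w\in L. \tag{5.1}$$

Otherwise there would be $x_j\to\bar x$, $L_j\in\mathcal L(x_j)$ and unit vectors $e_j\in L_j^\perp$ with $d(e_j+w,K)\le\|e_j+w\|/j$ for all $w\in L_j$. Along a subsequence, $e_j\to e$ and $L_j\to L\in\mathcal L(\bar x)$. Then $e+L\subset K$, contrary to (H).

Decrease $\varepsilon$ and $\rho_0$ so that they also serve in (B). Fix $\rho\le\rho_0$ and an $(\varepsilon,1)$-controlled function $f$ on $B_\rho(\bar x)$. We shall use the following observation twice.

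> $(*)$ Let $x\in Y\cap X_\rho$ and $t>f(x)$. If all $x'\in X$ near $x$ with $f(x')<t$ lie in $Y$, then $d(v,K)\le\varepsilon\|v\|$ for all $v\in\widehat N_Y(x)$.

Indeed, near $(x,f(x))$ the epigraph lies in $Y\times\mathbb R$, so $(v,0)$ is a regular normal to it.

*Step 1: $f$ is locally $(2/\varepsilon)$-Lipschitz on $X_{\rm sm}\cap X_\rho$.* Let $x$ belong to this set, let $(x^*,-1)\in\widehat N_{\operatorname{epi}f}(x,f(x))$, and put $e=\operatorname{proj}_{T_X(x)}x^*$. The regular normal cone is convex and contains $N_X(x)\times\{0\}$. So, as in [18, Proposition 3.3], it contains $(e+w,-1)$ for every $w\in N_X(x)$. If $e\ne0$, the vector $w$ from (5.1) satisfies $\varepsilon\|e+w\|<1$. In all cases,

$$\|\operatorname{proj}_{T_X(x)}x^*\|\le1/\varepsilon. \tag{5.2}$$

Near a point $x_0\in X_{\rm sm}\cap X_\rho$, parametrize $X$ by a $C^1$ map $\phi$ on a small ball in $T=T_X(x_0)$, with $\operatorname{proj}_T(\phi(y)-x_0)=y$ and $\|\nabla\phi\|\le2$. A regular subgradient $y^*\in T$ of $f\circ\phi$ at $y$ gives a regular normal $(y^*,-1)$ to $\operatorname{epi}f$ over $\phi(y)$. Since $\nabla\phi(y)y^*$ is tangent to $X$ at $\phi(y)$, inequality (5.2) yields

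$$\|y^*\|^2=\langle y^*,\nabla\phi(y)y^*\rangle\le2\|y^*\|/\varepsilon.$$

The claim follows from (F3), because $\phi^{-1}$ is $1$-Lipschitz.

*Step 2: the values of $f$ are limits from the smooth part.* Stratify $X$ by (T1), and let $X^\circ\subset X_{\rm sm}$ be the union of the strata that are open in $X$. Among the strata whose closures contain a given point, any one of maximal dimension is open in $X$. Hence $X^\circ$ is dense in $X$.

Apply (T2) to $X^\circ\cap B_\rho(\bar x)$. The closures $F_i=\operatorname{cl}C_i$ cover $X_\rho$. By Step 1, $f|_{C_i}$ is Lipschitz with constant $\Lambda=2M_0/\varepsilon$. Let $f_i$ be its continuous extension to $F_i$, and put

$$g(x)=\min\{f_i(x):x\in F_i\},\qquad x\in X_\rho.$$

Then $g$ is lsc, $f\le g$ by lower semicontinuity of $f$, and $f=g$ on $X^\circ\cap X_\rho$. We claim that $f=g$ on $X_\rho$.

Otherwise, among the points where $f<g$, choose $x_0$ whose stratum $\Sigma$ has the largest dimension. Take $t$ with $f(x_0)<t<g(x_0)$. Near $x_0$, all other strata have larger dimension, so $f=g>t$ on them. By $(*)$,

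$$d(v,K)\le\varepsilon\|v\|\qquad\forall v\in N_\Sigma(x_0).$$

The point $x_0$ lies in the closure of an open stratum $\Sigma'\ne\Sigma$. By (T1), a limit $L\in\mathcal L(x_0)$ of normal spaces to $\Sigma'$ is a proper subspace of $N_\Sigma(x_0)$. Any nonzero $e\in N_\Sigma(x_0)\cap L^\perp$ now contradicts (5.1).

*Step 3: $f=f_i$ on $F_i\cap X_\rho$ for every $i$.* Suppose that $f_j(x_0)>f(x_0)$ at some $x_0\in F_j\cap X_\rho$. The set

$$I=\{i:x_0\in F_i,\ f_i(x_0)=f(x_0)\}$$

is nonempty by Step 2. There are $t>f(x_0)$ and an open neighborhood $V\subset B_\rho(\bar x)$ of $x_0$ such that, on $F_i\cap V$, we have $f_i<t$ for $i\in I$ and $f_i>t$ for $i\notin I$. Put $Y=V\cap\bigcup_{i\in I}F_i$. By Step 2,

$$f<t\ \text{ on }Y,\qquad f>t\ \text{ on }(X\cap V)\setminus Y.$$

By Step 1, $A=Y\cap X_{\rm sm}$ is open and closed in $X_{\rm sm}\cap V$. Also $V\cap\operatorname{cl}A=Y$. The set $C_j\cap V$ misses $A$ and has $x_0$ in its closure. So $\operatorname{cl}A$ is a proper branch at $x_0$.

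Apply $(*)$ at every point of $Y$ and pass to the limit. This gives $d(v,K)\le\varepsilon\|v\|$ for all $v\in N_{\operatorname{cl}A}(x_0)$, contradicting (B).

*Step 4: conclusion.* Let $x\in X_\rho$. Every $x'\in X$ close enough to $x$ lies in some $F_i$ that contains $x$. By Step 3, $|f(x')-f(x)|\le\Lambda\|x'-x\|$.

Along an arc-length parametrized curve in $X_\rho$, the function $f$ is therefore continuous with Dini derivatives bounded by $\Lambda$, and hence is $\Lambda$-Lipschitz. For small $\delta$, the curves given by (Q) between points of $X_\delta$ stay in $X_\rho$. So $f$ is $M\Lambda$-Lipschitz on $X_\delta$. Neither $\delta$ nor $\Lambda$ depends on $f$. ∎

**Theorem 5.3 (Testable definable sets).** *For a closed definable set $X\subset\mathbb R^n$ and $\bar x\in X$, the following are equivalent.*

* **(a)** *Condition (1.1) characterizes the Lipschitz-like property of all admissible pairs.*
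* **(b)** *Some condition on the first-order data characterizes it.*
* **(c)** *$X$ satisfies (Q) and (U).*
* **(d)** *$X$ satisfies (Q), (H) and (B).*

*Proof.* Theorem 4.3 gives (a) ⇔ (b). Lemma 5.1 gives (a) ⇒ (c) ⇒ (d). Lemmas 5.2 and 4.1 give (d) ⇒ (a). ∎

The first three items of the next example show that none of the conditions in (d) can be dropped.

**Example 5.1.**

1. Let $X$ be any closed convex set, and let $\bar x$ be a relative boundary point. The convex cone $K$ strictly contains $L=(\operatorname{aff}X-\bar x)^\perp\in\mathcal L(\bar x)$, so (H) fails. By Lemma 5.1 and Theorem 4.3, the criterion of [11] cannot be replaced there by any condition on the first-order data. For a half-line, (Q) and (B) hold.

2. Let $X$ be the union of the coordinate axes in $\mathbb R^2$, with $\bar x=0$. Then $K=X$, and (Q) and (H) hold. Each axis is a proper branch with normals in $K$, so (B) fails.

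3. Let $X=\{(\zeta^3,\zeta^2):\zeta\in\mathbb C\}\subset\mathbb R^4$, with $\bar x=0$. Here $K=\mathbb C\times\{0\}$ is the only member of $\mathcal L(0)$, and there are no proper branches. So (H) and (B) hold. For $s>0$, a curve in $X$ joining the points $(\pm s^3,s^2)$ passes through a point with $\operatorname{Re}\zeta=0$, and so has length at least $2s^2$. Thus (Q) fails.

4. Let $X$ consist of three rays from $\bar x=0$ in $\mathbb R^2$ at angles of $120^\circ$. Then $K$ is a union of three lines. Proper branches occur only at $0$ and consist locally of one or two rays, so their normal cones have interior points. All three conditions hold, and $X$ is testable.

## 6 The criterion on some nonsmooth sets

We begin with Lipschitz manifolds, for which the constant in Theorem 4.3(b) is explicit. No definability is needed.

**Proposition 6.1 (Lipschitz manifolds).** *Suppose that a linear map $\pi:\mathbb R^n\to\mathbb R^d$, $d\ge1$, sends a relatively open neighborhood of $\bar x$ in $X$ bijectively onto an open set, with $\lambda$-Lipschitz inverse $\phi$. Then $X$ is testable at $\bar x$, and Theorem 4.3(b) holds with $c=\lambda\|\pi\|$.*

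*Proof.* Let $y^*\in\mathbb R^d$ and $v\in\widehat N_X(\phi(y))$. A cluster point $w$ of $(\phi(y+sy^*)-\phi(y))/s$ as $s\downarrow0$ satisfies $\pi w=y^*$, $\|w\|\le\lambda\|y^*\|$ and $\langle v,w\rangle\le0$. Hence

$$\|y^*\|^2\le\langle\pi^*y^*-v,w\rangle\le\lambda\|y^*\|\,\|\pi^*y^*-v\|.$$

In the limit, $\|y^*\|\le\lambda\,d(\pi^*y^*,K)$.

Let $f$ be $(\varepsilon,1)$-controlled on $B_\rho(\bar x)$, where $\varepsilon\lambda\|\pi\|<1$. A regular subgradient $y^*$ of $f\circ\phi$ gives a regular normal $(\pi^*y^*,-1)$ to $\operatorname{epi}f$. Therefore $\|y^*\|\le\lambda/(1-\varepsilon\lambda\|\pi\|)$. By (F3), P($\varepsilon$) holds uniformly with constant $\lambda\|\pi\|/(1-\varepsilon\lambda\|\pi\|)$. Apply Lemma 4.1 and let $\varepsilon\downarrow0$. ∎

For a $C^1$ manifold of positive dimension, $\lambda\|\pi\|$ can be taken arbitrarily close to $1$, which recovers Theorem 2.1. For the graph of a maximal monotone operator, the Minty parametrization [15, Theorem 12.15] with $\pi(x,v)=x+v$ gives $c=\sqrt2$. This covers the complementarity set of every closed convex cone.

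For matrices of bounded rank, symmetry changes the answer. We use the Frobenius inner product. Normal cones to such varieties are studied in [6], and their quasiconvexity is known from [7]. We include the short arguments that we need.

**Theorem 6.2 (Matrices of bounded rank).** *Let $1\le r<k\le l$.*

* **(a)** *The set of real $k\times l$ matrices of rank at most $r$ is not testable at any point of rank less than $r$.*
* **(b)** *The set of real symmetric $k\times k$ matrices of rank at most $r$, as a subset of the symmetric matrices, is testable at every point.*

*Proof.* (a) Write $E\otimes F$ for the space of matrices with column space in $E$ and row space in $F$. A matrix of rank $r$ with column space $U$ and row space $V$ is a smooth point, with normal space $U^\perp\otimes V^\perp$.

Let $\bar x$ have rank less than $r$, with column space $\bar U$ and row space $\bar V$. All $r$-dimensional spaces $U\supset\bar U$ and $V\supset\bar V$ occur at points arbitrarily near $\bar x$. So $L=U^\perp\otimes V^\perp$ belongs to $\mathcal L(\bar x)$.

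Fix such $U$ and $V$. A matrix in $U^\perp\otimes\bar V^\perp$ has rank at most $k-r\le l-r$. It therefore lies in $U^\perp\otimes(V')^\perp\subset K$ for some $r$-dimensional $V'\supset\bar V$. Thus $K$ contains a subspace strictly containing $L$, and (H) fails.

(b) A matrix $P$ of rank $r$ is a smooth point, with normal space $\mathcal S(\ker P)$. Here $\mathcal S(E)$ denotes the symmetric matrices with range in $E$.

At a point $P$ of smaller rank, $P+tww^\top\in X$ for all $t$ and $w$, so $\widehat N_X(P)=\{0\}$. Such a point is not smooth, since $X$ has empty interior. Consequently all elements of $K$ have rank at most $k-r$, and each member of $\mathcal L(\bar x)$ is a space $\mathcal S(E)$ with $\dim E=k-r$. We check the conditions of Theorem 5.3(d).

*Condition (Q).* Let $\theta_s$ replace each eigenvalue $\lambda$ by $\operatorname{sign}(\lambda)(|\lambda|-s)_+$. It is nonexpansive, being the proximal mapping of $s$ times the nuclear norm, and it is $\sqrt k$-Lipschitz in $s$. The singular value $\sigma_{r+1}$ is $1$-Lipschitz. Hence $P\mapsto\theta_{\sigma_{r+1}(P)}(P)$ is a Lipschitz retraction onto $X$. Images of segments are the required curves.

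*Condition (H).* Let $e\perp\mathcal S(E)$ with $e+\mathcal S(E)\subset K$. In block form for $E^\perp\oplus E$, we have $e_{22}=0$. Let $\Pi_E$ be the orthogonal projector onto $E$. For $t\ne0$,

$$\operatorname{rank}(e+t\Pi_E)=k-r+\operatorname{rank}\big(e_{11}-t^{-1}e_{12}e_{12}^\top\big).$$

The last matrix must vanish for every $t\ne0$, so $e=0$.

*Condition (B).* Let $Y=\operatorname{cl}A$ be a proper branch at $P$. Then $P$ is not smooth, so it has rank $s<r$. Use block form for $\operatorname{rge}P\oplus\ker P$. Near $P$, coordinates of a matrix $R$ are $R_{11}$, $R_{12}$ and the Schur complement

$$Z(R)=R_{22}-R_{12}^\top R_{11}^{-1}R_{12}.$$

The inertia of $R$ is the sum of those of $R_{11}$ and $Z(R)$. Shrink the neighborhood $V$ of Definition 5.1 to a product of small balls in these coordinates.

The set $X_{\rm sm}\cap V$ is the disjoint union of sets $\mathcal M_0,\dots,\mathcal M_{r-s}$, where on $\mathcal M_a$ the matrix $Z$ has $a$ positive and $r-s-a$ negative eigenvalues. Each $\mathcal M_a$ is connected, by the spectral theorem and connectedness of $SO(k-s)$. So $A\cap V$ is a union of some, but not all, of them. Choose $a$ such that it contains exactly one of $\mathcal M_a$ and $\mathcal M_{a+1}$.

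Take $P'\in V$ for which $Z(P')$ has $a$ positive and $r-s-a-1$ negative eigenvalues. It has rank $r-1$, and it lies in $\operatorname{cl}\mathcal M_b$ exactly for $b=a,a+1$.

Suppose that $A$ contains $\mathcal M_{a+1}$. Then the matrices $P'+H\in Y$ with $H$ small have no more negative eigenvalues than $P'$. Their Schur complement formed at $P'$, which is $H_{22}+O(\|H\|^2)$, is therefore positive semidefinite. Taking traces gives $-\Pi_{\ker P'}\in\widehat N_Y(P')$. If $A$ contains $\mathcal M_a$, the same holds with the opposite sign.

Letting $P'\to P$, we find $v\in N_Y(P)$ that is, up to sign, a projector of rank $k-r+1$. Then $d(v,K)\ge1\ge\|v\|/\sqrt k$, which proves (B). ∎

Finally, a testable set need not contain any smooth point.

**Theorem 6.3 (The Sierpiński gasket).** *Let $X$ be the Sierpiński gasket in the triangle $\Delta$ with corners $(0,0)$, $(1,0)$ and $(1/2,\sqrt3/2)$. Then $X$ is testable at each of its points other than these corners.*

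*Proof.* An open disc disjoint from $X$ lies in a removed triangle or outside $\Delta$. So proximal normals at points other than the corners lie on the three rays with polar angles $-90^\circ$, $30^\circ$ and $150^\circ$. Limiting normals are limits of proximal normals [15, Exercise 6.18], so $K$ is contained in the union of these rays.

A *cell* of side $\ell=2^{-j}$ is the part of $X$ in one of the $3^j$ triangles at stage $j$ of the construction. Distinct cells of the same side meet at most in a vertex, and disjoint ones are at distance at least $\ell/2$. Every vertex other than a corner belongs to exactly two such cells, which are translates of each other along a side.

Let $f$ be $(1/10,1)$-controlled on $B_\rho(\bar x)$, where this ball contains no corner. All cells used below lie in the ball. Let $\Omega$ be a cell, or the union of two adjacent cells of the same side. Call its vertices *outer*, except for the shared vertex in the second case. Removing the outer vertices from $\Omega$ leaves an open subset of $X$.

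Let $\varphi$ be a $C^1$ function whose gradient on $\Omega$ has norm at least $1$ and makes an angle of at least $15^\circ$ with each of the three rays. We claim that for every $x\in\Omega$ there is an outer vertex $q$ with

$$(f(q)-f(x))_+\le10(\varphi(q)-\varphi(x)). \tag{6.1}$$

Let $q$ minimize $(f-f(x))_+-10\varphi$ on $\Omega$. Then (6.1) holds. If $q$ were not an outer vertex, (F2) would give $(10\nabla\varphi(q),-\tau)\in N_{\operatorname{epi}f}(q,f(q))$ with $0\le\tau\le1$. Hence

$$10\sin(15^\circ)\,\|\nabla\varphi(q)\|\le\|\nabla\varphi(q)\|+1.$$

This is impossible, since $\sin15^\circ>1/4$. The claim follows.

Now let $p$ be a vertex of a cell $T$ of side $\ell$, and let $T'$ be the other cell at $p$. After a translation and a symmetry of $\Delta$, we may assume that $p=0$, that $T$ has vertices $0$, $(\ell,0)$ and $(\ell/2,\sqrt3\ell/2)$, and that $T'=T-(\ell,0)$. These changes preserve the union of the three rays.

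Apply (6.1) on $T\cup T'$, with $x=p$ and $\varphi$ linear with unit gradient at polar angle $-75^\circ$. The only outer vertex with $\varphi\ge0$ is $(\ell,0)$. Using the same argument also for the cells of side $\ell/2$ at $p$, we get

$$f(\ell,0)\le f(p)+10\ell,\qquad f(\ell/2,0)\le f(p)+5\ell.$$

Next apply (6.1) on $T$, with $x=(\ell/2,0)$ and $\varphi(y)=y_2-(y_1-\ell/2)^2/\ell$. Its gradient has polar angle between $45^\circ$ and $135^\circ$, and only the top vertex has $\varphi\ge0$. The value of $f$ there is at most $f(p)+15\ell$. Since $p$ was arbitrary, the values of $f$ at any two vertices of $T$ differ by at most $15\ell$.

Let $x\in T$. Taking $\varphi(y)=y_1$ in (6.1) now gives $f(p)\le f(x)+25\ell$. For the reverse bound, take nested cells of sides $\ell,\ell/2,\dots$ shrinking to $x$. Consecutive ones share a vertex, so lower semicontinuity gives

$$f(x)\le f(p)+15\ell\sum_{i\ge0}2^{-i}=f(p)+30\ell.$$

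Thus $f$ oscillates by at most $55\ell$ on $T$.

Given distinct $x,x'\in X_\delta$, choose $\ell=2^{-j}$ with $\ell/4\le\|x-x'\|<\ell/2$. Cells of side $\ell$ containing the two points intersect. If $\delta$ is small compared with $\rho$, these cells and their neighbors lie in $B_\rho(\bar x)$. Hence

$$|f(x)-f(x')|\le110\ell\le440\|x-x'\|.$$

So P($1/10$) holds uniformly, and Lemma 4.1 applies. ∎

## 7 Conclusions

Condition (1.1), proved in [18] for smooth manifolds, characterizes the relative Lipschitz-like property at a point of a closed set whenever any condition on the first-order data does. In that case the coderivative also determines the modulus up to a constant depending only on the set and the point. For definable sets, this happens exactly under (Q), (H) and (B).

For sets that are not definable, we proved that (Q) and (U) are necessary, and we verified the criterion on Lipschitz manifolds and on the Sierpiński gasket away from its corners. We have not obtained a geometric characterization in that generality.
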